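\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ze}{\mathrm{ze}}

\begin{document}

\title{\textbf{Infinite reliability does not imply zero-error quantum-secured communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh and Wilde bounded the rate of private communication over a quantum channel when the error after $n$ uses must be at most $2^{-an}$ for a large exponent $a$. We ask whether this rate tends to the zero-error private capacity as $a\to\infty$, and we find that the two can be as far apart as possible. We construct an explicit degradable channel with two properties. No number of uses transmits even one classical bit without error, yet every rate below its positive quantum and private capacity is achievable with error doubly exponentially small in $n$. Moreover, no prescribed speed of decay forces zero-error communication: for every positive sequence $(\varepsilon_n)$ there is a channel, of a fixed dimension, that has no zero-error code and attains its positive capacity with error at most $\varepsilon_n$ for all large $n$. The same construction proves a conjecture of Shirokov on finite-shot zero-error capacities. Finally, we give a qutrit channel that sends one qubit with factorially small error but never sends a perfect private bit.
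\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Cryptographic applications call for very small failure probabilities, so it matters how much rate must be given up to obtain them. Singh and Wilde~\cite{SW24a} studied this through the $a$-exponential forward-assisted private capacity $P^{\to}_a(\cN)$, the largest private rate achievable over a channel $\cN$ with error at most $2^{-an}$. They bounded it by the unextendible entanglement $\widehat E^u(\cN)$ whenever $a>2\log_2 d$, where $d$ is the smaller of the input and output dimensions. Unextendible entanglement had earlier been used to bound exact key distillation and zero-error communication~\cite{WWW24,SW24b}.

One may therefore suspect that large exponents describe the zero-error setting over again. This leads to our question:
\begin{equation}\label{eq:question}
\text{Is }\lim_{a\to\infty}P^{\to}_a(\cN)\text{ equal to the zero-error private capacity of }\cN\text{?}
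\end{equation}
We show that the limit can equal the full private capacity of a channel whose zero-error classical, private, and quantum capacities all vanish.

\subsection{Error exponents and zero-error communication}

For classical communication over a classical channel, the analogue of~\eqref{eq:question} has a positive answer. If $p$ is the smallest nonzero transition probability, then a deterministic code with maximal error below $p^n$ makes no errors. For classical-quantum channels, the error exponent is finite even at rate zero whenever the zero-error capacity vanishes~\cite{Hol00,Dal13}. Dalai, Girardi, and Lami~\cite{DGL26} recently showed that the rate at which the sphere-packing bound diverges need not be achievable by zero-error list codes. That separation concerns an upper bound on the exponent, whereas ours concerns the error of actual codes. For recent work on finite exponents of quantum communication, see~\cite{BCY26,MF26}.

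The closest earlier constructions come from zero-error quantum information theory. Duan~\cite{Dua09} found channels with no zero-error code that transmit many qubits perfectly when assisted by one noiseless qubit. Cubitt, Chen, and Harrow~\cite{CCH11} and Cubitt and Smith~\cite{CS12} superactivated zero-error capacities, using algebraic genericity to control all tensor powers. Shirokov~\cite{Shi15} used a cancellation of phases across many channel uses to obtain channels whose first exact quantum code appears at an arbitrarily large block length. These works produce exact codes. We know of no earlier example with superexponentially small error and no exact code at any length.

\subsection{Methods used in this work}

The mechanism is visible in a single matrix. Let $J$ be the nilpotent shift on $\mathbb{C}^T$. The matrix $I-3J$ is invertible, and one way to see this is that it equals the identity modulo $3$. It nevertheless maps $(1,3^{-1},\ldots,3^{-(T-1)})$ to a vector of norm $3^{-(T-1)}$. This is a standard example from the theory of pseudospectra~\cite{TE05}.

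We arrange for the Knill--Laflamme conditions~\cite{KL97} on $m$ channel uses to contain such a matrix, with $J$ a binary counter and $T=2^{m-1}$. The ordinary absolute value then shows that a very good code exists, while a $3$-adic absolute value shows that no exact code of any form exists. Using a $p$-adic absolute value to exclude a real configuration is an idea familiar from Monsky's theorem~\cite{Mon70}. To reach capacity, we let the first $m$ uses supply the noiseless qubit for a variant of Duan's channel, and we regenerate that qubit at every later use, as in catalytic error correction~\cite{BDH14}.

\subsection{Summary of results and organization of the paper}

Table~\ref{tab:results} lists the main results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Input dimension & Qubits in $n$ uses & Error & Never exact & Reference\\
\hline\hline
$5\cdot2^k$, $k\ge15$ & $kn-14m$ & $2^{-2^m}$ & classical bit & Theorem~\ref{thm:double}\\
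$5\cdot2^k$, $k\ge17$ & $\ge kn-16\log_2 n$ & prescribed $\varepsilon_n>0$ & classical bit & Theorem~\ref{thm:any}\\
$3$ & $1$ & $4\pi^{n+1}/(n+1)!$ & private bit & Theorem~\ref{thm:qutrit}\\
\hline
\end{tabular}
\caption{In the first two rows the quantum and private capacities equal $k$. In the first row $m$ is odd and $3\le m\le n$. In the second row the channel depends on $(\varepsilon_n)$, and $n$ is sufficiently large.}
\label{tab:results}
\end{table}

The paper is organized as follows:
\begin{itemize}
\item Section~\ref{sec:prelim}: Definitions, a criterion for approximate codes, and an obstruction to exact ones.
\item Section~\ref{sec:construction}: A general construction of channels, with its coding, converse, and no-go statements.
\item Section~\ref{sec:main}: The two main theorems, and the proof of Shirokov's conjecture.
\item Section~\ref{sec:qutrit}: The qutrit example.
\end{itemize}

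\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Channels, codes, and capacities}

All systems are finite-dimensional. A Pauli operator is a tensor product of matrices from $\{I,\sigma_X,\sigma_Y,\sigma_Z\}$. The maximally entangled vector $\ket\Phi$ of Schmidt rank $d$ satisfies
\begin{equation}\label{eq:bond}
\bra\Phi\,\overline u\otimes v\,\ket\Phi=\Tr[u^\dagger v]/d,
\end{equation}
where the bar denotes entrywise conjugation.

Let $\cN$ have Kraus operators $K_y$. The eavesdropper holds the environment $E$ of the isometry $\sum_yK_y\otimes\ket y_E$. The noncommutative graph of $\cN$ is $\cS=\operatorname{span}\{K_y^\dagger K_{y'}\}$~\cite{Dua09,DSW13}, and that of $\cN^{\otimes n}$ is $\cS^{\otimes n}$.

\begin{definition}
An $(n,q,\varepsilon)$ code consists of an isometry $V$ from $q$ qubits into the input of $\cN^{\otimes n}$, a decoding channel for Bob, and a state $\sigma_E$, with the following property. For every pure state $\psi$ of the $q$ qubits and a reference, the final state of the reference, the decoded qubits, and the environment has fidelity at least $1-\varepsilon$ with $\psi\otimes\sigma_E$. Here $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.
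\end{definition}

A private code, in the sense of~\cite{SW24a}, has error at most $\varepsilon$ if, for some fixed $\sigma$ and every message $z$, the joint state of Bob's estimate and the eavesdropper has fidelity at least $1-\varepsilon$ with $\kb zz\otimes\sigma$. With forward assistance, Alice may also send a public classical message, which the eavesdropper receives too. Sending basis states turns an $(n,q,\varepsilon)$ code into a private code for $q$ bits with error at most $\varepsilon$.

We write $P^\to$, $P^\to_a$, and $P^\to_\ze$ for the largest forward-assisted private rates with vanishing error, with error at most $2^{-an}$, and with zero error, respectively. We write $Q\le P^\to$ for the quantum capacity, and $C_\ze$, $Q_\ze$ for the unassisted zero-error classical and quantum capacities.

A space of operators is \emph{transitive} if, for all nonzero vectors $\phi,\psi$, it contains an $s$ with $\bra\phi s\ket\psi\neq0$. For pure inputs, $\Tr[\cN(\phi)\cN(\psi)]=\sum_{y,y'}|\bra\phi K_y^\dagger K_{y'}\ket\psi|^2$. Hence $n$ uses can send a classical bit without error if and only if $\cS^{\otimes n}$ is not transitive.

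In a zero-error private code, the public message is independent of the private one. Conditioning on one of its values gives inputs $\rho_0,\rho_1$ with orthogonal outputs for Bob and equal outputs for the environment. That is, for all $s\in\cS^{\otimes n}$,
\begin{equation}\label{eq:exact}
\bra\phi s\ket\psi=0\quad(\phi\in\operatorname{supp}\rho_0,\ \psi\in\operatorname{supp}\rho_1),\qquad\Tr[s\rho_0]=\Tr[s\rho_1].
\end{equation}
In particular, if every $\cS^{\otimes n}$ is transitive, then $C_\ze=Q_\ze=P^\to_\ze=0$.

All our codes come from the following approximate form of the Knill--Laflamme conditions.

\begin{lemma}\label{lem:decode}
Let $\{K_y\}$ be Kraus operators of $\cN^{\otimes n}$, let $V$ be an isometry defined on $q$ qubits, and let $p$ be a probability distribution. Suppose that $V^\dagger K_y^\dagger K_{y'}V=0$ for $y\neq y'$ and that
\begin{equation}
G_y:=V^\dagger K_y^\dagger K_yV\ge(1-\varepsilon)p(y)I\qquad\text{for all }y.
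\end{equation}
Then $V$ is the encoder of an $(n,q,\varepsilon)$ code.
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$. In the polar decompositions $K_yV=U_y\sqrt{G_y}$, the partial isometries $U_y$ have orthogonal ranges. Bob decodes with the Kraus operators $U_y^\dagger$, completed arbitrarily outside these ranges. The final state is $\sum_y\sqrt{G_y}\,\psi\sqrt{G_y}\otimes\kb yy_E$. Its fidelity with $\psi\otimes\sum_yp(y)\kb yy$ equals
\[
\Big(\sum_y\sqrt{p(y)}\,\bra\psi\sqrt{G_y}\ket\psi\Big)^2\ge1-\varepsilon.\qedhere
\]
\end{proof}

\subsection{A $3$-adic criterion for transitivity}

A non-Archimedean absolute value is a multiplicative map from a field to $[0,\infty)$ that vanishes only at $0$ and satisfies $|x+y|\le\max\{|x|,|y|\}$. A finite sum with a unique term of largest absolute value is then nonzero.

We use two standard facts~\cite{Lan02}. Such an absolute value extends to a purely transcendental extension, with a polynomial receiving the largest absolute value of its coefficients. It also extends to any algebraic extension. Consequently, the $3$-adic absolute value of $\mathbb{Q}$ extends to $\mathbb{C}$, and any given algebraically independent numbers can be assigned absolute value $1$. We write $|\cdot|_3$ for such an extension. Always $|3|_3<1$ and $|2|_3=|i|_3=1$, so $|x|_3\le1$ for $x\in\mathbb{Z}[i,\frac12]$.

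\begin{definition}
Fix $|\cdot|_3$. A space of operators on $q$ qubits is \emph{anchored} if, for each $g\in\{-1,0,1\}^q$, it contains a matrix $s$ such that, for all $x,x'\in\{0,1\}^q$,
\begin{equation}\label{eq:anchor}
|s_{xx'}|_3=1\ \text{ if }x-x'=g,\qquad|s_{xx'}|_3<1\ \text{ otherwise.}
\end{equation}
The difference $x-x'$ is taken in $\mathbb{Z}^q$.
\end{definition}

For example, the traceless operators on one qubit are anchored, by the matrices $\kb01$, $\sigma_Z$, and $\kb10$. The next lemma is the leading-term argument behind Gauss's lemma for polynomials.

\begin{lemma}\label{lem:anchor}
A tensor product of anchored spaces is anchored. Every anchored space is transitive.
\end{lemma}

\begin{proof}
The first claim follows from multiplicativity of $|\cdot|_3$.

For the second, let $\phi,\psi\ne0$, and order the strings lexicographically. Let $x$ be the last string that maximizes $|\overline{\phi_x}|_3$, and let $x'$ be the first string that maximizes $|\psi_{x'}|_3$. Take $s$ as in~\eqref{eq:anchor} for $g=x-x'$, and consider
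\[
\bra\phi s\ket\psi=\sum_{z,z'}\overline{\phi_z}\,s_{zz'}\psi_{z'}.
\]
A term with $z-z'\neq g$ is strictly smaller than the term $(x,x')$. Every other term has $(z,z')=(x+h,x'+h)$ with $h\neq0$. If the first nonzero entry of $h$ is positive, then $z$ comes after $x$; otherwise $z'$ comes before $x'$. In both cases the term is again strictly smaller. Hence the sum is nonzero.
\end{proof}

\section{Channels built from matrix product rules}\label{sec:construction}

\subsection{Rules and their defects}

\begin{definition}
A \emph{rule} consists of a finite set $\Gamma$ with an involution $c\mapsto c^*$, a register $X$ of $r\ge0$ qubits, and linear maps $A^{c,c'}$, for $c,c'\in\Gamma$, that act on the operators of $X$ and satisfy
\begin{equation}\label{eq:star}
A^{c,c'}(o)^\dagger=A^{c^*,c'^*}(o^\dagger).
\end{equation}
For $o=o_1\otimes\cdots\otimes o_m$, set
\begin{equation}
\cA_m(o):=\sum_{c_1,\ldots,c_m\in\Gamma}A^{c_1,c_2}(o_1)\otimes A^{c_2,c_3}(o_2)\otimes\cdots\otimes A^{c_m,c_1}(o_m).
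\end{equation}
The \emph{defect} of the rule at length $m$ is
\begin{equation}\label{eq:defect}
\Delta_m:=\min_{\|\nu\|=1}\ \max_{\|o_1\|,\ldots,\|o_m\|\le1}\big|\bra\nu\big(o+\cA_m(o)\big)\ket\nu\big|.
\end{equation}
The rule is \emph{$3$-adically small} if, for some choice of $|\cdot|_3$, all entries of all the matrices $A^{c,c'}(\kb x{x'})$ have absolute value less than $1$.
\end{definition}

For the rest of this section, fix a rule and integers $\ell,k$ with
\begin{equation}\label{eq:params}
(|\Gamma|+1)3^\ell<4^\ell,\qquad k>w:=2\ell+r.
\end{equation}

Let $v_a^\circ$, for $1\le a\le3^\ell$, list the $\ell$-qubit Pauli operators that have no identity factor. For each $a$ and each $c\in\Gamma$ with $c=c^*$, let $v_a^c$ be a nonidentity Pauli operator not used before. For each $a$ and each pair $c\ne c^*$, take two unused nonidentity Pauli operators $\tau,\tau'$, and put
\[
v_a^c=\tfrac12\big((1+i)\tau+(1-i)\tau'\big),\qquad v_a^{c^*}=(v_a^c)^\dagger.
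\]
There are enough Pauli operators by~\eqref{eq:params}. The operators $v_a^c$, for $c\in\Gamma\cup\{\circ\}$, are traceless, have entries in $\mathbb{Z}[i,\frac12]$, and are orthonormal for the inner product~\eqref{eq:bond}.

On two $\ell$-qubit registers $L,R$ together with $X$, define
\begin{equation}\label{eq:s}
s_{ab}(o):=v_a^\circ\otimes\overline{v_b^\circ}\otimes o+\sum_{c,c'\in\Gamma}v_a^c\otimes\overline{v_b^{c'}}\otimes A^{c,c'}(o).
\end{equation}
By~\eqref{eq:star}, $s_{ab}(o)^\dagger=s_{ab}(o^\dagger)$. Arrange $m$ copies of these registers in a ring, and let
\[
\ket\Omega=\bigotimes_{j=1}^m\ket\Phi_{R_jL_{j+1}},
\]
with indices taken modulo $m$.

\begin{lemma}\label{lem:ring}
Let $T\subseteq\{1,\ldots,m\}$ be nonempty. Let $s$ act as $s_{a_jb_j}(o_j)$ on each site $j\in T$ and as the identity elsewhere. If $T\neq\{1,\ldots,m\}$, then $\bra\Omega s\ket\Omega=0$. Otherwise,
\begin{equation}
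\bra\Omega s\ket\Omega=\Big(\prod_{j=1}^m\delta_{b_j,a_{j+1}}\Big)\big(o+\cA_m(o)\big).
\end{equation}
\end{lemma}

\begin{proof}
Expand every factor using~\eqref{eq:s}. In the first case there is a $j\in T$ with $j+1\notin T$. The pair $R_jL_{j+1}$ then carries a traceless operator on one side and the identity on the other, so every term vanishes by~\eqref{eq:bond}.

In the second case, orthonormality forces both labels on $R_j$ to equal those on $L_{j+1}$. The upper labels are therefore either all $\circ$, which contributes $o$, or all in $\Gamma$, which contributes $\cA_m(o)$.
\end{proof}

\subsection{The channel}

The input space is $\cH_1\oplus\cH_2$, of dimension $5\cdot2^k$. The space $\cH_1$ consists of two qubits $C,C'$ and a $k$-qubit register $D'$. The space $\cH_2$ consists of $L,R,X$ and a register $D$ of $k-w$ qubits. Consider three families of positive semidefinite operators, the first two extended by zero to the other summand.
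\begin{enumerate}
\item For every ordered pair of anticommuting Pauli operators $\tau,\tau'$ on $C'D'$, take the four joint eigenprojections of the commuting operators $\sigma_X\otimes\tau$ and $\sigma_Z\otimes\tau'$ on $\cH_1$. Each has rank $2^k$.

\item Take the operators $I\pm\kappa^{-1}s_{ab}(\tau)\otimes\tau'$ on $\cH_2$. Here $a,b$ are arbitrary, $\tau$ and $\tau'$ are Pauli operators on $X$ and $D$, and $\kappa\ge1$ bounds all the norms $\|s_{ab}(\tau)\|$.

\item Fix one quadruple $\Pi_1,\ldots,\Pi_4$ from the first family, and isometries $W_j:\cH_2\to\cH_1$ with $W_jW_j^\dagger=\Pi_j$. For every $j$, every Pauli operator $\tau$ on $\cH_2$, and every $\omega\in\{\pm1,\pm i\}$, take
\[
\begin{pmatrix}\omega W_j\tau\\ I\end{pmatrix}\begin{pmatrix}\omega W_j\tau\\ I\end{pmatrix}^{\!\dagger}
=\begin{pmatrix}\Pi_j&\omega W_j\tau\\ \overline\omega\,\tau W_j^\dagger&I\end{pmatrix}.
\]
\end{enumerate}
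The three families sum to multiples of $I\oplus0$, $0\oplus I$, and $I\oplus4I$. Rescale each family so that the sums are $\frac78I\oplus0$, $0\oplus\frac12I$, and $\frac18I\oplus\frac12I$. The result is a POVM $\{M_y\}$ whose elements all have rank at most $2^k$. Following~\cite{Dua09}, we associate with it the channel
\begin{equation}\label{eq:channel}
\cN(\rho)=\sum_y\sqrt{M_y}\,\rho\,\sqrt{M_y}\otimes\kb yy,
\end{equation}
with Kraus operators $K_y=\sqrt{M_y}\otimes\ket y$. The environment receives only the outcome $y$. Bob has a copy of it, so $\cN$ is degradable. Its noncommutative graph is $\cS=\operatorname{span}\{M_y\}$.

\subsection{Codes and limits for the channel}

\begin{proposition}\label{prop:code}
For $2\le m\le n$, the channel~\eqref{eq:channel} has an $(n,\,kn-wm,\,\Delta_m)$ code.
\end{proposition}

\begin{proof}
The compression of $M_y$ to $\cH_1$ has the form $p_1(y)(I+O_y)$ with $\Tr_CO_y=0$. Its compression to $\cH_2$ has the form $p_2(y)(I+O'_y)$, where $O_y'$ is zero or $\pm\kappa^{-1}s_{ab}(\tau)\otimes\tau'$. When a compression vanishes, we take the corresponding $O_y$ or $O'_y$ to be zero. Taking traces shows that $p_1$ and $p_2$ are probability distributions.

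Alice uses $\cH_2$ on sites $1,\ldots,m$ and $\cH_1$ on the remaining sites. She prepares $\Omega$ on the registers $L,R$, and a minimizer $\nu$ of~\eqref{eq:defect} on the registers $X$. Let $C'_m$ denote one qubit of $D_m$. For $m<j\le n$, she prepares $\Phi$ on $C'_{j-1}C_j$. All other qubits carry the message. Their number is
\[
(k-w)m+(k+2)(n-m)-2(n-m)=kn-wm.
\]
This defines $V$.

Fix an outcome string $y$, and set $p(y)=\prod_{j\le m}p_2(y_j)\prod_{j>m}p_1(y_j)$. In the expansion of $\bigotimes_{j\le m}(I+O'_{y_j})$, Lemma~\ref{lem:ring} removes every term except the identity and the full product. Hence
\[
\bra{\Omega,\nu}\bigotimes_{j\le m}(I+O'_{y_j})\ket{\Omega,\nu}=I+H,\qquad H=H^\dagger,\quad\|H\|\le\Delta_m,
\]
as an operator on $D_1\cdots D_m$.

The operator $\Theta=\bigotimes_{j>m}(I+O_{y_j})$ is positive semidefinite, so $(I+H)\otimes\Theta\ge(1-\Delta_m)\,I\otimes\Theta$. Contract $I\otimes\Theta$ with the pairs $C'_{j-1}C_j$ in increasing order of $j$. At step $j$ nothing acts on $C'_{j-1}$, so the factor on site $j$ becomes $I+\frac12\Tr_CO_{y_j}=I$. We conclude that
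\[
V^\dagger(M_{y_1}\otimes\cdots\otimes M_{y_n})V\ge(1-\Delta_m)\,p(y)I.
\]
Since $K_y^\dagger K_{y'}=0$ for $y\neq y'$, Lemma~\ref{lem:decode} applies.
\end{proof}

\begin{proposition}\label{prop:converse}
The channel~\eqref{eq:channel} satisfies $P^\to(\cN)\le k$.
\end{proposition}

\begin{proof}
Consider private codes with vanishing error. Let $Z$ be the uniformly distributed message, $U$ the public message, $Y$ the outcome string, and $B$ the rest of Bob's output. Fano's inequality and data processing give $I(Z;UYB)\ge(1-o(1))\log_2|Z|-1$. Privacy and the continuity of conditional entropy give $I(Z;UY)\le o(1)\log_2|Z|+O(1)$.

Given $Y$, the system $B$ is supported on a subspace of dimension at most $2^{kn}$. Since $Z$ is classical, $I(Z;B|UY)\le H(B|UY)\le kn$. The chain rule now yields $(1-o(1))\log_2|Z|\le kn+O(1)$.
\end{proof}

\begin{proposition}\label{prop:nogo}
If the rule is $3$-adically small, then $\cS^{\otimes n}$ is transitive for every $n$.
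\end{proposition}

\begin{proof}
Let $\cS_1,\cS_2\subseteq\cS$ be the spans of the first two families. We first show that both are anchored.

The space $\cS_1$ contains $\sigma_X\otimes\tau$, $\sigma_Z\otimes\tau'$, and their product, for all anticommuting $\tau,\tau'$. Every nonidentity Pauli operator is proportional to a product of two anticommuting ones. Hence $\cS_1$ contains all Pauli operators with no identity factor. These span a tensor power of the traceless qubit operators, so $\cS_1$ is anchored.

For $\cS_2$, fix $g$. Let $e=e_L\otimes e_R\otimes e_X\otimes e_D$ be the tensor product of matrices $\kb01$, $\sigma_Z$, $\kb10$ that satisfies~\eqref{eq:anchor}. Write $e_L=\sum_a\xi_av_a^\circ$ and $e_R=\sum_b\zeta_b\overline{v_b^\circ}$, with coefficients in $\mathbb{Z}[i,\frac12]$. Then $\cS_2$ contains
\[
\sum_{a,b}\xi_a\zeta_b\,s_{ab}(e_X)\otimes e_D=e+f,
\]
where $f$ collects the terms of~\eqref{eq:s} that involve the maps $A^{c,c'}$. Because the rule is small, every entry of $f$ has $3$-adic absolute value less than $1$. So $e+f$ satisfies~\eqref{eq:anchor}.

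Next, summing the third family over $\omega$ with weights $\overline\omega$ or $\omega$ isolates $W_j\tau$ or its adjoint. Thus $\cS$ contains every operator from $\cH_2$ to $\cH_1$ and every operator from $\cH_1$ to $\cH_2$.

Now let $\phi,\psi$ be nonzero input vectors. Choose $\alpha,\beta\in\{1,2\}^n$ such that $\phi$ has a nonzero component in $\bigotimes_j\cH_{\alpha_j}$ and $\psi$ has one in $\bigotimes_j\cH_{\beta_j}$. On the sites with $\alpha_j\ne\beta_j$, choose basis vectors $u_j\in\cH_{\alpha_j}$ and $u'_j\in\cH_{\beta_j}$ whose contractions with these components leave nonzero vectors $\phi'$ and $\psi'$. By Lemma~\ref{lem:anchor}, there is an $s\in\bigotimes_{j:\alpha_j=\beta_j}\cS_{\alpha_j}$ with $\bra{\phi'}s\ket{\psi'}\neq0$. The tensor product of $s$ with the operators $\kb{u_j}{u'_j}$ lies in $\cS^{\otimes n}$, and its matrix element between $\phi$ and $\psi$ is this nonzero number.
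\end{proof}

\section{Infinite reliability without zero-error communication}\label{sec:main}

It remains to find rules that are $3$-adically small and have tiny defects.

\subsection{Doubly exponential decay of the error}

\begin{lemma}\label{lem:counter}
There is a $3$-adically small rule with $|\Gamma|=4$ and $r=2$ such that $\Delta_m\le2^{-2^m}$ for every odd $m\ge3$.
\end{lemma}

\begin{proof}
Name three of the four basis vectors of $X$ as $\ket0,\ket1,\ket\#$, and set
\[
J^{00}=\kb00+\kb11,\qquad J^{10}=\kb01,\qquad J^{11}=\kb10,\qquad J^{01}=\kb\#\#.
\]
The superscripts are the incoming and outgoing borrows in binary subtraction. Let $\Gamma=\{0,1\}^2$ with $(e,f)^*=(f,e)$, and define
\begin{equation}
A^{(e,f),(e',f')}(o)=-9\,(J^{ee'})^\dagger\,o\,J^{ff'}.
\end{equation}
This satisfies~\eqref{eq:star}, and it is small because of the factor $9$. Moreover,
\[
\cA_m(o)=(-9)^mJ^\dagger oJ,\qquad J=\sum_{e\in\{0,1\}^m}J^{e_1e_2}\otimes\cdots\otimes J^{e_me_1}.
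\]

Put $T=2^{m-1}$. For $0\le x<T$, let $\ket{[x]}$ hold the binary digits of $x$ on sites $1,\ldots,m-1$, least significant first, and $\#$ on site $m$. The last site forces $e_1=1$ and $e_m=0$. Thus $J$ subtracts one and forbids underflow: $J\ket{[x]}=\ket{[x-1]}$ for $x\ge1$, and $J\ket{[0]}=0$.

With $\lambda=3^{-m}$, define
\[
\ket u=\sum_{x=0}^{T-1}\lambda^x\ket{[x]},\qquad\ket{u'}=\ket u-\lambda^{T-1}\ket{[T-1]}.
\]
Then $J\ket u=\lambda\ket{u'}$. For odd $m$ we have $(-9)^m\lambda^2=-1$. So whenever $\|o\|\le1$,
\[
\big|\bra u(o+\cA_m(o))\ket u\big|=\big|\bra uo\ket u-\bra{u'}o\ket{u'}\big|\le2\lambda^{T-1}\|u\|.
\]
Take $\nu=u/\|u\|$. Since $\|u\|\ge1$ and $\lambda\le2^{-4}$, we obtain
\[
\Delta_m\le2\lambda^{T-1}\le2^{5-2^{m+1}}\le2^{-2^m}.\qedhere
\]
\end{proof}

\begin{theorem}[Doubly exponential reliability]\label{thm:double}
For every integer $k\ge15$, there is an explicit degradable channel $\cN$ of input dimension $5\cdot2^k$ with the following properties.
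\begin{enumerate}
\item For every $n$, no two inputs of $\cN^{\otimes n}$ have orthogonal outputs. Hence $C_\ze(\cN)=Q_\ze(\cN)=P_\ze^\to(\cN)=0$.
\item For every odd $m$ with $3\le m\le n$, there is an $(n,\,kn-14m,\,2^{-2^m})$ code.
\item $P_a^\to(\cN)=P^\to(\cN)=Q(\cN)=k$ for every $a>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the rule of Lemma~\ref{lem:counter} with $\ell=6$. This is allowed because $5\cdot3^6<4^6$, and it gives $w=14$. The first two claims are Propositions~\ref{prop:nogo} and~\ref{prop:code}.

For the third, let $m$ be the least odd integer above $2\log_2n$. The rate then tends to $k$, and the error is at most $2^{-n^2}$. Proposition~\ref{prop:converse} gives the matching upper bound.
\end{proof}

This answers~\eqref{eq:question}. At any fixed rate below $k$, one can take $m$ proportional to $n$, and the error is then doubly exponentially small in $n$.

\begin{remark}
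The bound of~\cite[Theorem~5]{SW24a} is attained by this channel. Recall that $\widehat E^u(\cN)$ is half the least Belavkin--Staszewski divergence from $\cN$ to a channel that the environment can simulate. On outcome $y$, let the environment prepare $\ket y$ and the maximally mixed state on the range of $M_y$, and call the resulting channel $\mathcal M$. Every bipartite state satisfies $\rho_{RB}\le d^2\rho_R\otimes I_B/d$, where $d=\dim B$. Hence $4^k\mathcal M-\cN$ is completely positive, and $\widehat E^u(\cN)\le k$. So for large $a$ that bound gives $P_a^\to(\cN)$ exactly, while it exceeds the zero-error private capacity by $k$.
\end{remark}

\subsection{Arbitrarily fast decay of the error}

Doubly exponential decay is not a barrier. For $\theta=(\theta_1,\theta_2)\in(0,2\pi)^2$, consider the rule with $r=0$, $\Gamma=\{-1,0,1\}^2\setminus\{(0,0)\}$, $c^*=-c$, and scalar maps
\begin{equation}\label{eq:angles}
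A^{c,c'}=\delta_{c,c'}\,3^{|c_1|+|c_2|}\,e^{i(c_1\theta_1+c_2\theta_2)}.
\end{equation}
Its defect is
\begin{equation}
\Delta_m(\theta)=\Big|1+\sum_{c\in\Gamma}(A^{c,c})^m\Big|=|f_m(\theta_1)f_m(\theta_2)|,\qquad f_m(x):=1+2\cdot3^m\cos mx.
\end{equation}
If $e^{i\theta_1}$ and $e^{i\theta_2}$ are algebraically independent, then both can be given $3$-adic absolute value $1$, and the rule is small. On the other hand, the number of zeros of $f_m$ in any fixed open interval tends to infinity with $m$. The next lemma uses both observations.

\begin{lemma}\label{lem:angles}
For every sequence $(\varepsilon_n)$ of positive numbers, there are a point $\theta$ and integers $2\le m_1<m_2<\cdots$ such that $e^{i\theta_1},e^{i\theta_2}$ are algebraically independent and
\begin{equation}\label{eq:fast}
\Delta_{m_t}(\theta)<\min\{\varepsilon_n:n\le2^{m_{t+1}}\}\qquad\text{for all }t\ge1.
\end{equation}
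\end{lemma}

\begin{proof}
See Appendix~\ref{app:angles}.
\end{proof}

\begin{theorem}[Arbitrary reliability]\label{thm:any}
Let $k\ge17$ be an integer, and let $(\varepsilon_n)$ be a sequence of positive numbers. There is a degradable channel of input dimension $5\cdot2^k$ with
\[
C_\ze=Q_\ze=P_\ze^\to=0,\qquad Q=P^\to=k,
\]
that has, for all sufficiently large $n$, an $(n,q_n,\varepsilon_n)$ code with $q_n\ge kn-16\log_2n$.
\end{theorem}

\begin{proof}
By decreasing the $\varepsilon_n$, we may assume that $\varepsilon_n\to0$. Use the rule~\eqref{eq:angles}, with $\theta$ from Lemma~\ref{lem:angles} and $\ell=8$. This is allowed because $9\cdot3^8<4^8$, and it gives $w=16$. For $2^{m_t}\le n<2^{m_{t+1}}$, apply Proposition~\ref{prop:code} with $m=m_t\le\log_2n$. The remaining claims follow from Propositions~\ref{prop:converse} and~\ref{prop:nogo}.
\end{proof}

Shirokov~\cite[Section~3]{Shi15} conjectured that, for each $n_0$, the capacity $Q_\ze$ is unbounded over channels that cannot send a qubit exactly in $n_0$ uses. He proved a lower bound of order $1/n_0$ on this supremum. Our family gives the conjecture in a stronger form.

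\begin{corollary}
For all integers $n_0\ge1$ and $k\ge17$, there is a channel of input dimension $5\cdot2^k$ with $Q_\ze=k$ such that $n_0$ uses cannot send one classical bit without error.
\end{corollary}

\begin{proof}
Use the rule~\eqref{eq:angles} with $\ell=8$ and with $\kappa$ independent of $\theta$. The POVM is then continuous in $\theta$. By compactness of the unit sphere, the set of $\theta$ for which $\cS^{\otimes n_0}$ is transitive is open. It is nonempty by Proposition~\ref{prop:nogo}, so it contains a zero of $\Delta_m$ for some $m\ge2$. At that point, Proposition~\ref{prop:code} gives $(n,kn-16m,0)$ codes for all $n\ge m$. Proposition~\ref{prop:converse} gives $Q_\ze\le k$.
\end{proof}

\section{A qutrit channel with factorially small error}\label{sec:qutrit}

If only one qubit is to be sent, the separation between superexponential and exact privacy already occurs in dimension three. The channel below does transmit classical bits perfectly, so the obstruction here concerns privacy.

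\begin{theorem}\label{thm:qutrit}
Consider the qutrit channel with Kraus operators
\begin{equation}
K_0=\kb00+\tfrac1{\sqrt2}\kb11,\qquad K_1=\tfrac1{\sqrt2}\kb21+\kb12.
\end{equation}
For every $n\ge2$, it has an $\big(n,\,1,\,4\pi^{n+1}/(n+1)!\big)$ code. No number of uses sends a private bit with zero error, even with forward assistance.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:qutrit}.
\end{proof}

\section{Conclusion}

We have shown that arbitrarily large error exponents can cost nothing in rate on a channel for which exact communication is impossible. The large-exponent capacities of~\cite{SW24a} are therefore different from the zero-error capacity, even for degradable channels. In particular, an upper bound that holds for $P_a^\to$ at large $a$ cannot characterize $P_\ze^\to$ in general.

Several questions remain. Our codes rely on Alice choosing her input, and we have not settled the corresponding question for the $a$-exponential one-way distillable key of a state. We do not know the smallest dimension in which $\lim_{a\to\infty}P_a^\to>P_\ze^\to$, or whether a channel with algebraic matrix entries and no exact code can beat doubly exponential decay. It would also be useful to have a formula for this limit in terms of the noncommutative graph.

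\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:angles}}\label{app:angles}

The argument follows Khintchine's construction of singular vectors~\cite{Khi26}. Call a horizontal or vertical line in $(0,2\pi)^2$ an \emph{$m$-line} if its constant coordinate is a zero of $f_m$. The defect $\Delta_m$ vanishes on every $m$-line.

Enumerate the nonzero integer polynomials in two variables, and let $h_t(\theta)$ be the value of the $t$-th one at $(e^{i\theta_1},e^{i\theta_2})$. Each $h_t$ vanishes identically on only finitely many horizontal or vertical lines. On every other such line it has finitely many zeros.

We construct open discs $B_t$, integers $m_t$, and $m_t$-lines $\Lambda_t$ that meet $B_t$. Start with $m_1=2$, any $2$-line $\Lambda_1$, and a disc $B_1$ in the square that meets it.

Given the data at stage $t$, choose $m_{t+1}>m_t$ and an $m_{t+1}$-line $\Lambda_{t+1}$ such that $\Lambda_{t+1}$ crosses $\Lambda_t$ perpendicularly inside $B_t$ and $h_t$ is not identically zero on $\Lambda_{t+1}$. This is possible because, for large $m$, the function $f_m$ has arbitrarily many zeros in any given open interval.

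The defect $\Delta_{m_t}$ vanishes at the crossing point, so~\eqref{eq:fast} holds on an open neighborhood of that point inside $B_t$. Pick a point of $\Lambda_{t+1}$ in this neighborhood at which $h_t\neq0$. Let $B_{t+1}$ be a disc around it whose closure lies in the neighborhood and contains no zero of $h_t$.

The closed discs are nested, so they have a common point $\theta$. It satisfies~\eqref{eq:fast} and $h_t(\theta)\neq0$ for every $t$, which proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:qutrit}}\label{app:qutrit}

Let $N=\kb11+2\kb22$. Then
\[
K_1^\dagger K_1=N/2,\qquad K_0^\dagger K_0=I-N/2,\qquad K_0^\dagger K_1=\kb12/\sqrt2.
\]
For $T\subseteq\{1,\ldots,n\}$, the \emph{sector} $T$ is the span of the basis strings whose nonzero letters sit exactly on $T$. Every element of $\cS^{\otimes n}$ preserves every sector.

\paragraph{The code.} For even $j$, let $\mu_j=\pi^j/j!$, and for odd $j$, let $\mu_j=(\pi/2)^j/j!$. For $j\le n$, let $\ket{D_j}$ be the normalized uniform superposition of the strings with exactly $j$ nonzero letters, all equal to $1$ if $j$ is even and all equal to $2$ if $j$ is odd. The code words are
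\begin{equation}
\ket{\psi_0}\propto\sum_{\substack{j\le n\\ j\equiv0,1\bmod4}}\sqrt{\mu_j}\,\ket{D_j},\qquad
\ket{\psi_1}\propto\sum_{\substack{j\le n\\ j\equiv2,3\bmod4}}\sqrt{\mu_j}\,\ket{D_j}.
\end{equation}

Only one basis string from each sector occurs in the code. For outcome strings $y\neq y'$, the operator $K_y^\dagger K_{y'}$ maps a basis string to zero or to a multiple of a different string in the same sector. Hence $V^\dagger K_y^\dagger K_{y'}V=0$.

The operators $K_y^\dagger K_y$ are diagonal, so $G_y=\operatorname{diag}(p_0(y),p_1(y))$ for two permutation-invariant distributions $p_0,p_1$. Lemma~\ref{lem:decode} therefore applies with
\[
1-\varepsilon=\sum_y\min\{p_0(y),p_1(y)\}.
\]
By permutation invariance, this overlap equals the overlap of the two laws of the Hamming weight of $y$.

For every $j\ge0$, let $\beta_j$ be the law with generating function $((1+z)/2)^j$ if $j$ is even and $z^j$ if $j$ is odd. For $j\le n$, this is the law of the Hamming weight on input $D_j$. We use the identity
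\[
\cos\frac{\pi(1+z)}2+\sin\frac{\pi z}2=0,
\]
which also underlies a classical example in Abel--Gontcharoff interpolation~\cite{Whi35}. Expanding the cosine in powers of $(1+z)/2$ and the sine in powers of $z$ gives
\begin{equation}
\sum_{j\equiv0,1\bmod4}\mu_j\beta_j=\sum_{j\equiv2,3\bmod4}\mu_j\beta_j=:\beta.
\end{equation}
The measure $\beta$ has mass $Z=\frac12(\cosh\pi+\sinh\frac\pi2)\ge e^\pi/4$.

Let $\beta^{(0)},\beta^{(1)}\le\beta$ be the two sums truncated to $j\le n$. The weight law of $p_b$ is the normalization of $\beta^{(b)}$, so it dominates $\beta^{(b)}/Z$. Also $\min\{\beta^{(0)},\beta^{(1)}\}\ge\beta^{(0)}+\beta^{(1)}-\beta$. Summing over the weights gives
\[
\varepsilon\le\frac1Z\sum_{j>n}\mu_j\le\frac{e^\pi}{Z}\cdot\frac{\pi^{n+1}}{(n+1)!}\le\frac{4\pi^{n+1}}{(n+1)!}.
\]

\paragraph{No exact private bit.} Suppose that $\rho_0,\rho_1$ satisfy~\eqref{eq:exact}. Let $T$ be maximal under inclusion among the sectors on which $\rho_0+\rho_1$ has nonzero weight. Put
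\[
\cS_*=\operatorname{span}\{N,\kb12,\kb21\}\subseteq\cS.
\]
For $s\in\cS_*^{\otimes T}$, the operator $s\otimes I$ annihilates every sector that does not contain $T$. By maximality of $T$, any vectors $\phi,\psi$ in the support of $\rho_0+\rho_1$ satisfy
\begin{equation}\label{eq:sector}
\bra\phi s\otimes I\ket\psi=\bra{\phi_T}s\ket{\psi_T},
\end{equation}
where $\phi_T,\psi_T$ are their components in the sector $T$.

The operator $N^{\otimes T}$ is positive definite on that sector. The second condition in~\eqref{eq:exact} therefore shows that both $\rho_0$ and $\rho_1$ have weight there. Choose $\phi\in\operatorname{supp}\rho_0$ and $\psi\in\operatorname{supp}\rho_1$ with $\phi_T,\psi_T\ne0$.

As a space of operators on the qubit $\operatorname{span}\{\ket1,\ket2\}$, the space $\cS_*$ is anchored, because $|2|_3=1$. By Lemma~\ref{lem:anchor}, the quantity~\eqref{eq:sector} is nonzero for some $s$. This contradicts the first condition in~\eqref{eq:exact}. \qed

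\end{document}
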